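\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\last}{last}

\title{Counting the oscillations of fractional linear systems with inhomogeneous exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The age of a subdiffusive process can be estimated by matching one entry of the solution of a fractional linear system to a measurement. We ask how many times can match. On an undirected graph with $n$ nodes and $r$ distinct Caputo exponents in $(0,1)$, the largest number of matches for a nonconstant entry is $n^{r-o(1)}$ for each fixed $r$. When $r$ is unrestricted, it lies between $n^{\Omega(\log n)}$ and $3^n$, and arbitrarily close exponents suffice for the lower bounds. Only a few of these oscillations can be large. For every diagonally dominant matrix $\mathbf A$ with nonpositive diagonal, symmetric or not, we integrate over all times the sum of the column maxima of the absolute time sensitivities of the solution matrix. The result lies between $\rank\mathbf A$ and $41n(1-\max_j\alpha_j)^{-4}$, whatever the stiffness. Analytic test cases show that neither dominance nor the dependence on the largest exponent can be dropped.
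\end{abstract}

\section{Introduction}

Linear systems of fractional differential equations (F-ODE systems) with one time exponent per node arise when subdiffusion in a heterogeneous medium is discretized in space. Fitting them to data calls for derivatives of the solution, and Centeno, Acebr\'on and Monteiro \cite{CAM} have given random walk estimators for a single entry $u_i(T)$ together with its sensitivities. One of these, the time sensitivity $\partial_Tu_i(T)$, is intended for recovering an unknown elapsed time from observations, a task that also appears in graph learning \cite{Thanou}. Before starting such a search one would like to know how many answers it can have. How often can $u_i(T)$ return to the measured value, and how far can it move in between?

For classical diffusion on an undirected graph with $n$ nodes, the answer to the first question is at most $n-1$, because $u_i$ is a combination of real exponentials. Inhomogeneous exponents leave no such eigenfunction expansion. For them, earlier work covers well-posedness \cite{KSY} and the accumulation of mass where the exponent is smallest \cite{FF}. For related semi-Markov walks there are mixing bounds \cite{GS} and descriptions of metastable limits \cite{KI}. We know of no earlier count of the oscillations at intermediate times.

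We show that each additional exponent costs one more power of $n$. On undirected graphs with $r$ distinct exponents, a nonconstant entry takes a given value at most $(1+2n/r)^r$ times. For fixed $r$, the order $n^{r-o(1)}$ is attained. With about $\log n$ exponents there can be $n^{\Omega(\log n)}$ matching times, even if all the exponents lie in a prescribed short interval.

The second question has a very different answer. Suppose the matrix is diagonally dominant with nonpositive diagonal, so that the random walk estimator of $u_i(T)$ in \cite{CAM} is bounded. If the exponents stay away from $1$, we prove that the whole solution matrix traces a curve of length $O(n)$ as $T$ runs over $(0,\infty)$. The constant does not depend on the entries of the matrix or on the number of distinct exponents. Hence, for initial data bounded by one, only $O(n/\varepsilon)$ oscillations can reach the size $\varepsilon$.

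Section \ref{sec:back} reviews the results we build on, and Section \ref{sec:pre} fixes the notation. Section \ref{sec:count} counts the matching times, and Section \ref{sec:var} bounds the integrated time sensitivity. Section \ref{sec:test} contains three test cases, all solved analytically, and Section \ref{sec:concl} lists what remains open. One combinatorial proof is deferred to the appendix.

\section{Background}\label{sec:back}

\subsection{Zeros of exponential sums}

We use two classical forms of Descartes' rule \cite[Part V, Chapter 1]{PS}.
\begin{itemize}
\item[(D1)] A nonzero real combination of $N$ functions $e^{\gamma x}$, $\gamma\in\mathbb R$, has at most $N-1$ real zeros.
\item[(D2)] If $g\not\equiv0$ is real, bounded and continuous on $(0,\infty)$ and changes sign at most $N$ times, then its Laplace transform has at most $N$ positive zeros.
\end{itemize}
A standard way to produce many zeros is to let terms of opposite signs dominate in turn. When the terms are indexed by paths in a graph, this leads to parametric shortest paths. Carstensen \cite{Car} showed that the shortest path can change $n^{\Omega(\log n)}$ times when the arc costs depend linearly on a parameter. Mulmuley and Shah \cite{MS} achieved this with coefficients of $O(\log^3n)$ bits, and Gajjar and Radhakrishnan \cite{GR} did so in planar graphs.

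Lemma \ref{lem:digits} below is a variant of their recursion, from which it takes the repeated copies and the quadratic linking cost. What we add is a tight control of the slopes, whose range must be hardly larger than the number of changes. This is what yields the sharp power $r$.

\subsection{Bounds on the total variation}

A rational function of degree $n$ maps a circle to a curve whose length is at most $2\pi n$ times the maximum modulus on that circle \cite{Spijker}. Likewise, the impulse response of a stable system of degree $n$ has $L^1$ norm at most $2n$ times the supremum of its transfer function \cite{GCP}. An F-ODE system with rational exponents can be rewritten with a common exponent \cite[Chapter 8]{Diethelm}. The dimension then grows with the denominators, so these results give no bound in terms of $n$ alone. Proposition \ref{prop:feedback} shows that this obstruction is real.

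The piecewise constant estimator of \cite{CAM} bounds the variation of $u_i$ by a multiple of the expected number of jumps, which grows with the stiffness and with the time horizon. We shall work instead with the distribution of the node at which a Markov chain is killed. For equal killing rates this matrix is the kernel of the root process of a random spanning forest \cite{AG}. Its trace, the mean number of roots, is one of the monotone quantities in our proof.

\section{Mathematical preliminaries}\label{sec:pre}

We consider
\begin{equation}\label{eq:sys}
{}^C_0D_t^{\alpha_i}u_i=(\mathbf A\mathbf u)_i,\qquad \mathbf u(0)=\mathbf u_0,\qquad \mathbf A\in\mathbb R^{n\times n},\quad\bm\alpha\in(0,1)^n,
\end{equation}
in the integral form $u_i=u_i(0)+I^{\alpha_i}(\mathbf A\mathbf u)_i$, and we write $\bar\alpha=\max_j\alpha_j$. Picard iteration gives $\mathbf u(T)=\mathbf E(T)\mathbf u_0$, where
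\begin{equation}\label{eq:series}
E_{ij}(T)=\sum_{k\ge0}\ \sum_{i=j_0,j_1,\dots,j_k=j}a_{j_0j_1}\cdots a_{j_{k-1}j_k}\,
\frac{T^{\alpha_{j_0}+\dots+\alpha_{j_{k-1}}}}{\Gamma(1+\alpha_{j_0}+\dots+\alpha_{j_{k-1}})}.
\end{equation}
The series converges absolutely, uniformly for bounded $T$ and bounded complex $\mathbf A$, and it grows at most exponentially in $T$. With $s=e^z$ large, the Laplace transform satisfies
\begin{equation}\label{eq:R}
s\widehat{\mathbf E}(s)=\mathbf R(z):=(\mathbf S-\mathbf A)^{-1}\mathbf S,\qquad \mathbf S=\diag(\kappa_j),\quad\kappa_j=e^{\alpha_jz}.
\end{equation}

We call $\mathbf A$ \emph{dominant} if $a_{jj}+\sum_{k\ne j}|a_{jk}|\le0$ for all $j$. It is a \emph{generator} if its off-diagonal entries are nonnegative and its rows sum to zero. A system \emph{on an undirected graph} is one whose matrix is a symmetric generator, that is, minus a weighted graph Laplacian.

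If $\mathbf A$ is dominant and $\operatorname{Re}\kappa_j\ge c|\kappa_j|>0$ for all $j$, then $\mathbf S-\mathbf A$ is invertible and
\begin{equation}\label{eq:maxp}
\|\mathbf R\|_\infty\le1/c.
\end{equation}
Indeed, if $(\mathbf S-\mathbf A)\mathbf v=\mathbf S\mathbf f$ and $|v_j|$ is maximal, row $j$ gives $(\operatorname{Re}\kappa_j)|v_j|\le|\kappa_j||f_j|$.

\begin{lemma}\label{lem:inv}
Let $f$ be real, continuous and of at most exponential growth on $[0,\infty)$. Suppose that $F(z)=e^z\hat f(e^z)$ extends holomorphically to a neighbourhood of the strip $|\operatorname{Im}z|\le\theta$ and is bounded on that strip. Let $T>0$.
\begin{itemize}
\item[(a)] If $\pi/2<\theta\le3\pi/4$, then
\[
f(T)=\frac1{2\pi\ii}\int_{\mathcal C}\psi(\zeta)F(\log\zeta-\log T)\frac{d\zeta}{\zeta},\qquad\psi(\zeta)=e^\zeta-\frac1{1+\zeta},
\]
where $\mathcal C$ consists of the rays $\arg\zeta=\pm\theta$, oriented upwards. On each ray, $\int|\psi(\zeta)|\,|d\zeta/\zeta|\le4/|\cos\theta|$.
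\item[(b)] If $\theta=\pi$, then $f'(T)=-\pi^{-1}\int_0^\infty e^{-\rho T}\operatorname{Im}F(\log\rho+\ii\pi)\,d\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\hat f(s)=O(1/|s|)$ in the sector, the inversion integral can be taken along the two rays joined by a small arc around the origin. For (b), differentiate in $T$ and shrink the arc.

For (a), set $\zeta=sT$. The integral with $e^\zeta$ replaced by $1/(1+\zeta)$ vanishes, as one sees by closing the contour to the right. After subtracting it we may shrink the arc, because $\psi(\zeta)=O(|\zeta|)$.

On the rays, $|1+\zeta|\ge\max(1,|\zeta|)/\sqrt2$. Put $c=|\cos\theta|\le1/\sqrt2$. Then $|\psi|\le(1+\sqrt2)|\zeta|$ for $|\zeta|\le1$, and $|\psi|\le e^{-c|\zeta|}+\sqrt2/|\zeta|$ for $|\zeta|\ge1$. The integral is therefore at most $1+2\sqrt2+1/c\le4/c$.
\end{proof}

\section{Number of times matching a measurement}\label{sec:count}

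Let $Z(n,r)$ be the largest number of solutions $T>0$ of $u_i(T)=y$. The maximum is over all systems on undirected graphs with at most $n$ nodes and at most $r$ distinct exponents, and over all $\mathbf u_0$, $i$ and $y$ for which $u_i$ is not constant.

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
Let $\mathbf A$ be symmetric and dominant, and let the distinct exponents occur $n_1,\dots,n_r$ times. Put $N=\prod_g(2n_g+1)$. If $u_i$ is not constant, then $\partial_Tu_i$ has at most $N-1$ positive zeros, and $u_i(T)=y$ has at most $N$ positive solutions. In particular $Z(n,r)\le(1+2n/r)^r$.
\end{theorem}

\begin{proof}
By Cramer's rule, $F=(\mathbf R\mathbf u_0)_i=P_1/P_0$. Here $P_0=\det(\mathbf S-\mathbf A)$, and $P_1$ is the same determinant with column $i$ replaced by $\mathbf S\mathbf u_0$. Each $\kappa_j$ occurs in one row only, so both determinants are affine in each $\kappa_j$.

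For $0<|\operatorname{Im}z|\le\pi$ the imaginary part of $\mathbf S-\mathbf A$ is definite, and for real $z$ we have \eqref{eq:maxp}. Thus $P_0\ne0$ on the strip $|\operatorname{Im}z|\le\pi$. At either end of the strip, the ratio $F$ of exponential sums is uniformly asymptotic to a single term $Ce^{\gamma z}$. Since $F$ is bounded on the real line, it is bounded on the strip, and Lemma \ref{lem:inv}(b) applies.

At $z=x+\ii\pi$, the sign of $\operatorname{Im}F$ is that of $\operatorname{Im}(P_1\overline{P_0})$. This is a real combination of the functions $\exp(x\sum_gk_g\gamma_g)$ with $0\le k_g\le2n_g$, where the $\gamma_g$ are the distinct exponents. It does not vanish identically, because $u_i$ is not constant. By (D1) and (D2), $\partial_Tu_i$ has at most $N-1$ zeros. Rolle's theorem and the inequality of arithmetic and geometric means give the rest.
\end{proof}

\subsection{Lower bound}

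Fix integers $K\ge1$ and $w\ge2$, and put
\[
B=4w,\qquad W=2^Kw,\qquad b=10W.
\]
A \emph{path} is a sequence $\mathbf p=(p_0,\dots,p_{2^K-1})$ with $p_0=0$ and steps $p_\ell-p_{\ell-1}\in\{0,\dots,w-1\}$. A \emph{test point} is a number $\xi=\sum_{k=1}^Kd_kB^{-k}$ with digits $d_k\in\{0,\dots,w-1\}$. The next lemma says that a shortest path can read off the parity of the last digit.

\begin{lemma}\label{lem:digits}
There are real costs $\omega_\ell(p,p')$ and integer slopes $\beta_\ell(p)\in[0,b^K)$, defined for $0\le p,p'<W$, with the following property. Write $\omega(\mathbf p)=\sum_{\ell\ge1}\omega_\ell(p_{\ell-1},p_\ell)$ and $\beta(\mathbf p)=\sum_{\ell\ge0}\beta_\ell(p_\ell)$. For every test point $\xi$, the quantity
\begin{equation}\label{eq:cost}
\omega(\mathbf p)-B^K\xi\,\beta(\mathbf p)
\end{equation}
is minimized by exactly one path, and the last entry of that path has the parity of $d_K$.
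\end{lemma}

The proof is in Appendix \ref{app}. We now realize these costs as edge weights and these slopes as sums of exponents.

\begin{theorem}\label{thm:lower}
Let $r,q\ge1$, let $w\ge2$ be even, and put $K=rq$ and $m=(10\cdot2^Kw)^q$. Let $\gamma_0>0$ satisfy $\gamma_0(1+1/m)<1$. There is a system on a connected undirected graph with at most $r4^Kwm$ nodes and at most $r$ distinct exponents, all in $[\gamma_0,\gamma_0(1+1/m)]$, for which some entry $u_i$ changes sign at least $w^K-1$ times. The initial condition is the difference of two unit vectors.
\end{theorem}

\begin{proof}
\emph{The exponents.} Put $\gamma_g=\gamma_0(1+m^{-g})$ for $1\le g<r$. Consider a pair $(\ell,p)$ with $0\le\ell<2^K$ and $0\le p\le\ell(w-1)$. Since $b^K=m^r$, we can write
\[
\beta_\ell(p)/m^{r-1}=\sum_{g=0}^{r-1}\nu_gm^{-g},\qquad\nu_g\in\{0,\dots,m-1\}.
\]
Attach to $(\ell,p)$ a directed chain of $1+\nu_0+(r-1)m\le rm$ nodes. For each $g\ge1$, give $\nu_g$ of these nodes the exponent $\gamma_g$, and give $\gamma_0$ to all the remaining nodes. The exponents on the chain add up to
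\[
\gamma_0\bigl(1+(r-1)m+\beta_\ell(p)/m^{r-1}\bigr).
\]

\emph{The graph.} For $0\le p'-p<w$, draw an arc of cost $\omega_\ell(p,p')$ from the end of chain $(\ell-1,p)$ to the start of chain $(\ell,p')$. Add two nodes $v_+$ and $v_-$ of exponent $\gamma_0$. Join the end of chain $(2^K-1,p)$ to $v_+$ if $p$ is even, and to $v_-$ if $p$ is odd. These arcs, and those inside the chains, have cost zero. There are at most $2^KW-3$ chains, so the number of nodes is as claimed.

Let $i$ be the first node of chain $(0,0)$. The directed routes from $i$ to $v_\pm$ correspond to the paths $\mathbf p$. The sum of the exponents along such a route, without its final node, is
\[
\alpha(\mathbf p)=\text{const}+\gamma_0\beta(\mathbf p)/m^{r-1}.
\]

\emph{The weights.} The graph is acyclic, so there is an integer function $\lambda$ that increases strictly along arcs, with $\lambda(i)=0$ and $\lambda(v_+)=\lambda(v_-)=\lambda_*$. For an arc $j\to k$ of cost $\omega_{jk}$, set
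\[
a_{jk}=a_{kj}=e^{-M\omega_{jk}}\,\eta^{\lambda(k)-\lambda(j)},
\]
where $M,\eta>0$. All other off-diagonal entries are zero, and the diagonal makes each row sum vanish. Take $\mathbf u_0=\mathbf e_{v_+}-\mathbf e_{v_-}$.

By \eqref{eq:series}, $u_i(T)$ is an entire function of $\eta$. A term that uses an arc backwards, or uses a diagonal entry, is divisible by $\eta^{\lambda_*+1}$. Hence, for fixed $M$ and $T$,
\begin{equation}\label{eq:lead}
\eta^{-\lambda_*}u_i(T)=\sum_{\mathbf p}(-1)^{\last(\mathbf p)}\frac{e^{-M\omega(\mathbf p)}\,T^{\alpha(\mathbf p)}}{\Gamma(1+\alpha(\mathbf p))}+O(\eta),
\end{equation}
where $\last(\mathbf p)$ is the last entry of $\mathbf p$.

\emph{The times.} For a test point $\xi$, put $T_\xi=\exp(MB^Km^{r-1}\xi/\gamma_0)$. At this time, the numerator in \eqref{eq:lead} equals $\exp(-M[\omega(\mathbf p)-B^K\xi\beta(\mathbf p)])$, up to a positive factor that is the same for all paths. The gamma factors do not depend on $M$. By Lemma \ref{lem:digits}, for large $M$ the sum has the sign $(-1)^{d_K}$ at each of the $w^K$ times $T_\xi$. Fix such an $M$, and take $\eta$ so small that $u_i(T_\xi)$ has the same signs. As $\xi$ increases, the digits run in lexicographic order. Since $w$ is even, the signs alternate.
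\end{proof}

\begin{corollary}\label{cor:Z}
For every fixed $r\ge1$,
\[
\lim_{n\to\infty}\frac{\log Z(n,r)}{\log n}=r.
\]
Moreover,
\[
2^{(1/25-o(1))(\log_2n)^2}\le Z(n,n)\le3^n.
\]
Both statements remain true if the exponents are confined to a fixed nonempty open subinterval of $(0,1)$.
\end{corollary}

\begin{proof}
The upper bounds come from Theorem \ref{thm:upper}. For fixed $r$ and $q$, Theorem \ref{thm:lower} uses $O(w^{q+1})$ nodes, so $Z(n,r)=\Omega(n^{rq/(q+1)})$. Here $q$ is arbitrary. Next take $q=1$ and $w=2^r$, which gives $2^{r^2}-1$ zeros with at most $10r\,32^r$ nodes. In both cases $m\to\infty$, so the exponents eventually fit in the prescribed interval.
\end{proof}

\begin{remark}
The same ambiguity arises when the time is known and one parameter in the exponents is fitted, as in the test case of \cite{CAM}. Let $\xi_{\max}$ be the largest test point, fix $T=T_{\xi_{\max}}$, and replace $\bm\alpha$ by $t\bm\alpha$ with $0<t\le1$. At $t=\xi/\xi_{\max}$, the numerators in \eqref{eq:lead} are the same as before. So, for large $M$ and small $\eta$, the loss $t\mapsto\frac12u_i(T;t\bm\alpha)^2$ has at least $w^K-2$ global minimizers, separated by points where it is positive.
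\end{remark}

\section{Bounds for the integrated time sensitivity}\label{sec:var}

We measure matrices by the sum of their column maxima,
\[
\|\mathbf M\|_*=\sum_j\max_i|m_{ij}|.
\]
This norm dominates both $\|\mathbf M\|_\infty$ and $|\tr\mathbf M|$. We first bound the length of the curve $\mathbf R$ for a generator, and then return to the time domain.

\subsection{Stochastic representation of the resolvent}

Let $\mathbf A$ be a generator with $n_*$ nonzero rows, and let $X_t$ be the Markov chain it generates. Define $\mathbf R=(\mathbf S-\mathbf A)^{-1}\mathbf S$ for any numbers $\kappa_j$ with positive real parts, and put $V_t=\int_0^t\kappa_{X_\tau}d\tau$. Integrating the Feynman--Kac formula over time gives
\begin{equation}\label{eq:FK}
R_{ij}=\kappa_j\,\mathbb E_i\int_0^\infty e^{-V_t}\,\mathbf 1_{\{X_t=j\}}\,dt.
\end{equation}
The rows of $\mathbf R$ sum to one. For positive $\kappa$, the entry $R_{ij}$ is the probability that the chain started at $i$ and killed at the rates $\kappa$ dies at $j$.

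Let $\tau_j$ be the hitting time of $j$, and put $h_{ij}=\mathbb E_ie^{-V_{\tau_j}}$, with $e^{-V_\infty}=0$. Then $|h_{ij}|\le1$, and
\begin{equation}\label{eq:hit}
R_{ij}=h_{ij}R_{jj},\qquad1-h_{ij}=\mathbb E_i\int_0^{\tau_j}\kappa_{X_t}e^{-V_t}dt.
\end{equation}
The first identity is the strong Markov property.

If the rates depend on a parameter with $\kappa_j'=\mu_j\kappa_j$, then $\mathbf R'=\mathbf R\diag(\mu_j)(\mathbf I-\mathbf R)$. Using the row sums, this reads
\begin{equation}\label{eq:der}
R_{ij}'=\sum_k\bigl(\mu_jR_{ij}R_{jk}-\mu_kR_{ik}R_{kj}\bigr).
\end{equation}
We shall control it by the quantities
\[
U_{jk}=R_{jk}(R_{jj}-R_{kj})=R_{jk}R_{jj}(1-h_{kj}),\qquad Y_{jk}=(\alpha_j-\alpha_k)_+R_{jj}R_{jk},
\]
which are nonnegative when the rates are positive.

\subsection{Variation of the resolvent}

\begin{lemma}\label{lem:real}
Let $\kappa_j=ce^{\alpha_jx}$, with $c>0$ and $x$ real. Then
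\[
\int_{\mathbb R}\sum_{j,k}\alpha_jU_{jk}\,dx\le n_*,\qquad\int_{\mathbb R}\sum_{j,k}Y_{jk}\,dx\le n_*.
\]
\end{lemma}

\begin{proof}
Put $i=j$ in \eqref{eq:der}, sum over $j$, and exchange $j$ and $k$ in the second term. This gives $(\tr\mathbf R)'=\sum_{j,k}\alpha_jU_{jk}$. Every $R_{jj}$ lies in $[0,1]$, and it equals $1$ when row $j$ of $\mathbf A$ vanishes. The first bound follows.

For the second bound, fix $j$ and $x_0$. On $[x_0,\infty)$ we cap the growth of all the rates at that of node $j$, by setting
\[
\mu_k=\min(\alpha_k,\alpha_j),\qquad\kappa_k^\circ(x)=\kappa_k(x_0)e^{\mu_k(x-x_0)}.
\]
Let $\mathbf R^\circ$ be the matrix for these rates. We have $\kappa_k^\circ\le\kappa_k$ for all $k$, with equality when $\alpha_k\le\alpha_j$. For the latter $k$, which include $j$, formula \eqref{eq:FK} gives $R^\circ_{jk}\ge R_{jk}$. Also $R^\circ_{kj}\le R^\circ_{jj}$ for all $k$, by \eqref{eq:hit}. Therefore
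\[
(R_{jj}^\circ)'=\sum_kR^\circ_{jk}\bigl(\alpha_jR^\circ_{jj}-\mu_kR^\circ_{kj}\bigr)\ge\sum_k(\alpha_j-\alpha_k)_+R^\circ_{jj}R^\circ_{jk}\ge\sum_kY_{jk}.
\]
Since $R^\circ_{jj}\in[0,1]$, we get $\int_{x_0}^\infty\sum_kY_{jk}\,dx\le1$. If row $j$ of $\mathbf A$ vanishes, so does the integrand. Let $x_0\to-\infty$ and sum over $j$.
\end{proof}

\begin{lemma}\label{lem:complex}
Let $\mathbf R(z)$ be given by \eqref{eq:R}, and let $y$ be real with $\cos(\alpha_jy)\ge c>0$ for all $j$. Then
\[
\int_{\mathbb R}\|\mathbf R'(x+\ii y)\|_*\,dx\le4n_*c^{-3}.
\]
\end{lemma}

\begin{proof}
A tilde denotes the quantities for the positive rates $\tilde\kappa_j=ce^{\alpha_jx}$. We have $|\kappa_j|=\tilde\kappa_j/c$ and $|e^{-V_t}|\le e^{-\tilde V_t}$. By \eqref{eq:FK} and \eqref{eq:hit},
\begin{equation}\label{eq:dom}
|R_{jk}|\le\tilde R_{jk}/c,\qquad|1-h_{kj}|\le(1-\tilde h_{kj})/c,\qquad|U_{jk}|\le\tilde U_{jk}/c^3.
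\end{equation}

Fix $i$. By \eqref{eq:der}, $R'_{ij}=\sum_{k\ne j}J_{jk}$, where
\[
J_{jk}=\alpha_jR_{ij}R_{jk}-\alpha_kR_{ik}R_{kj}=-J_{kj}.
\]
Fix $j\ne k$, labelled so that $\alpha_j\ge\alpha_k$, and let $\tau=\min(\tau_j,\tau_k)$. For $l\in\{j,k\}$ put $g_l=\mathbb E_i[e^{-V_\tau};\tau<\infty,\,X_\tau=l]$, so that $|g_l|\le1$. The strong Markov property gives $R_{il}=g_jR_{jl}+g_kR_{kl}$ for both values of $l$. Consequently
\[
R_{ij}R_{jk}-R_{ik}R_{kj}=g_jU_{jk}-g_kU_{kj}.
\]
Together with $R_{ij}=h_{ij}R_{jj}$, this yields
\[
J_{jk}=h_{ij}Y_{jk}+\alpha_k\bigl(g_jU_{jk}-g_kU_{kj}\bigr).
\]
From \eqref{eq:dom} and $c\le1$ we obtain
\[
|J_{jk}|\le c^{-3}\bigl(\tilde Y_{jk}+\tilde Y_{kj}+\alpha_j\tilde U_{jk}+\alpha_k\tilde U_{kj}\bigr).
\]
The right side is symmetric in $j$ and $k$ and does not depend on $i$. Hence $\|\mathbf R'\|_*\le2c^{-3}\sum_{j,k}(\tilde Y_{jk}+\alpha_j\tilde U_{jk})$, and Lemma \ref{lem:real} completes the proof.
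\end{proof}

\subsection{Variation of the solution}

\begin{theorem}\label{thm:length}
For every dominant $\mathbf A\in\mathbb R^{n\times n}$ and every $\bm\alpha\in(0,1)^n$,
\[
\rank\mathbf A\ \le\ \int_0^\infty\sum_j\max_i\left|\frac{\partial E_{ij}(T)}{\partial T}\right|dT\ \le\ \frac{41\,n}{(1-\bar\alpha)^4}.
\]
\end{theorem}

\begin{proof}
Suppose first that $\mathbf A$ is a generator. Put
\[
\theta=\frac\pi2+\frac\pi4(1-\bar\alpha),\qquad c=|\cos\theta|=\sin\frac{\pi(1-\bar\alpha)}4\ge\frac{1-\bar\alpha}{\sqrt2}.
\]
Since $\bar\alpha\theta\le\frac\pi2-\frac\pi4(1-\bar\alpha)$, we have $\cos(\alpha_jy)\ge c$ for $|y|\le\theta$. By \eqref{eq:maxp} and \eqref{eq:der}, both $\mathbf R$ and $\mathbf R'$ are bounded on this strip. Differentiating the formula of Lemma \ref{lem:inv}(a), we get
\[
T\,\partial_T\mathbf E(T)=-\frac1{2\pi\ii}\int_{\mathcal C}\psi(\zeta)\,\mathbf R'(\log\zeta-\log T)\frac{d\zeta}\zeta.
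\]
Take norms and integrate with respect to $dT/T$. Lemmas \ref{lem:inv}(a) and \ref{lem:complex} give
\begin{equation}\label{eq:gen}
\int_0^\infty\|\partial_T\mathbf E\|_*\,dT\le\frac1\pi\cdot\frac4c\cdot\frac{4n_*}{c^3}\le\frac{64\,n_*}{\pi(1-\bar\alpha)^4}.
\end{equation}

For a general dominant matrix we use the double cover of Gremban \cite{Gremban}. Take nodes $(j,\pm)$ of exponent $\alpha_j$, and one absorbing node of exponent $\bar\alpha$. The node $(j,\sigma)$ jumps to $(k,\sigma\operatorname{sgn}a_{jk})$ at rate $|a_{jk}|$ for $k\ne j$, and it is absorbed at rate $-a_{jj}-\sum_{k\ne j}|a_{jk}|$. This defines a generator with $n_*\le2n$. If $\mathbf u$ solves \eqref{eq:sys}, then $(\mathbf u,-\mathbf u,0)$ solves the new system. Thus $E_{ij}$ is the difference of the entries $((i,+),(j,+))$ and $((i,+),(j,-))$ of the new solution matrix. The upper bound follows from \eqref{eq:gen}, because $128/\pi<41$.

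Since the length is finite, $\mathbf E(T)$ tends to a limit $\bm\Pi$ as $T\to\infty$. Identity \eqref{eq:R} then extends to all $s>0$, and $\mathbf R(x)\to\bm\Pi$ as $x\to-\infty$. From $\mathbf A\mathbf R=\mathbf S(\mathbf R-\mathbf I)$ we get $\mathbf A\bm\Pi=0$, and \eqref{eq:maxp} gives $\|\bm\Pi\|_\infty\le1$. Therefore $\tr\bm\Pi\le\rank\bm\Pi\le n-\rank\mathbf A$. The length is at least $\tr(\mathbf E(0)-\bm\Pi)\ge\rank\mathbf A$.
\end{proof}

\begin{corollary}\label{cor:eps}
Let $\mathbf A$ be dominant, let $\varepsilon>0$, and put $C=41(1-\bar\alpha)^{-4}$.
\begin{itemize}
\item[(a)] If $\|\mathbf u_0\|_\infty\le1$, $T_0<\dots<T_N$ and $\|\mathbf u(T_k)-\mathbf u(T_{k-1})\|_\infty\ge\varepsilon$ for all $k$, then $N\le Cn/\varepsilon$.
\item[(b)] If $\|\mathbf u_0\|_\infty\le1$, the times with $|u_i(T)-y|\le\varepsilon$ are covered by at most $1+Cn/\varepsilon$ intervals, on each of which $|u_i-y|\le2\varepsilon$.
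\item[(c)] There is a piecewise constant approximation of $\mathbf E$ on $[0,\infty)$, with entrywise error at most $\varepsilon$, whose columns change at most $Cn/\varepsilon$ times in total.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from $\|\cdot\|_\infty\le\|\cdot\|_*$. For (b), cut the curve $\mathbf E$ into arcs of length at most $\varepsilon$. For (c), cut each column separately.
\end{proof}

\begin{remark}
A connected undirected graph has $\rank\mathbf A=n-1$. So, for $\bar\alpha$ bounded away from $1$, all connected graphs of a given size have the same length up to a constant factor. By Corollary \ref{cor:eps}(c), the solution matrix at all times can be stored to entrywise accuracy $\varepsilon\le1$ with $O(n^2/\varepsilon)$ numbers, and one of its rows with $O(n/\varepsilon)$. This is a statement about storage, and we make no claim about the cost of locating the cuts.
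\end{remark}

\section{Test cases}\label{sec:test}

\subsection{A chain with separated time scales}

A single entry can already have a variation of order $n$. For arbitrary exponents, let node $j<n$ jump to $j+1$ at rate $\lambda_j$, and let node $n$ be absorbing. The walk of \cite{CAM} then visits the nodes in order, with Mittag-Leffler sojourn times.

Fix $\delta>0$ and $T_1=0$. Choose in turn $T_j$ so large that the walk has reached $j$ by that time with probability at least $1-\delta$, and $\lambda_j$ so small that its sojourn at $j$ exceeds $T_j$ with probability at least $1-\delta$. For $u_j(0)=(-1)^j$, the value $u_1(T_j)$ lies within $4\delta$ of $(-1)^j$. The variation of $u_1$ is thus at least $(2-8\delta)(n-1)$.

\subsection{A directed cycle}

The constant in Theorem \ref{thm:length} must depend on $\bar\alpha$. Take the directed $n$-cycle with unit rates, first with all exponents equal to $1$. Each row of $\mathbf E(T)$ is a shift of the Poisson law modulo $n$. Hence $\|\partial_T\mathbf E\|_*=n\delta$, where $\delta$ is the largest difference between neighbouring probabilities.

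For $T\ge1$, Chebyshev's inequality shows that the largest probability $P$ is at least $3/(20\sqrt T)$. At least $\min(n,P/(2\delta))$ probabilities are $P/2$ or more. For large $n$ and $1\le T\le n$ this forces $\delta\ge P^2/4$, so the length over $[1,n]$ is $\Omega(n\log n)$. By \eqref{eq:series}, the same holds for a common exponent sufficiently close to $1$, depending on $n$.

\subsection{A system with feedback}

Without dominance, feedback can amplify all the oscillations of Theorem \ref{thm:lower} while the observed entry stays bounded.

\begin{proposition}\label{prop:feedback}
For every fixed $r$ there are systems \eqref{eq:sys} with at most $n$ nodes, at most $r$ distinct exponents, $\bar\alpha\le1/4$ and $\|\mathbf u_0\|_\infty=1$, in which one entry is bounded by $3$ and has total variation at least $n^{r-o(1)}$.
\end{proposition}

\begin{proof}
Take the acyclic graph from the proof of Theorem \ref{thm:lower}, with $\gamma_0$ so small that $\alpha(\mathbf p)+\gamma_0\le1/4$ for all paths. Add a node $o$ of exponent $\alpha_i$, and put $G=\exp(M(1+\max_{\mathbf p}\omega(\mathbf p)))$. Starting from $\mathbf u_0=\mathbf e_i$, solve
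\begin{gather*}
{}^C_0D_t^{\alpha_k}u_k=\sum_{j\to k}e^{-M\omega_{jk}}u_j\quad(k\ne i,o),\\
{}^C_0D_t^{\alpha_i}u_i=-G(u_{v_+}+u_{v_-}),\qquad{}^C_0D_t^{\alpha_i}u_o=G(u_{v_+}-u_{v_-}).
\end{gather*}
Taking Laplace transforms gives
\[
s\hat u_o(s)=\frac{f_+-f_-}{1+f_++f_-},\qquad f_\pm=G\sum_{\mathbf p\text{ ending at }v_\pm}e^{-M\omega(\mathbf p)}s^{-\alpha(\mathbf p)-\gamma_0}.
\]
For $|\arg s|\le\pi$, every term of $f_\pm$ has its argument in $[-\pi/4,\pi/4]$, so $|s\hat u_o|\le\sqrt2$. Lemma \ref{lem:inv}(a) with $\theta=3\pi/4$ gives $|u_o|\le8/\pi<3$.

Now put $s=\zeta/T_\xi$ with $\zeta\in\mathcal C$ fixed, and let $M\to\infty$. The term of the minimizer of \eqref{eq:cost} dominates all the other terms, and also the constant $1$. Thus $s\hat u_o(s)\to(-1)^{d_K}$. Lemma \ref{lem:inv}(a), applied also to $f\equiv1$, and dominated convergence give $u_o(T_\xi)\to(-1)^{d_K}$. For large $M$ the variation exceeds $w^K-1$. Choose the parameters as in Corollary \ref{cor:Z}.
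\end{proof}

\section{Conclusion}\label{sec:concl}

On undirected graphs, the number of distinct exponents determines the power of $n$ in the worst-case ambiguity of the elapsed time. For dominant matrices with exponents bounded away from $1$, the ambiguity that survives a fixed measurement error is only linear in $n$. The examples behind the lower bounds are extremely stiff and span very long times, so they describe the worst case and not typical behaviour.

We have not determined $Z(n,n)$. The method of Section \ref{sec:count} cannot go beyond $n^{O(\log n)}$, by Gusfield's bound for parametric shortest paths (see \cite{GR}). The problem is close to that of counting real roots of succinctly described polynomials, where a counterexample to the real $\tau$-conjecture has recently appeared \cite{tau}. We do not know whether that construction helps here. It also remains open whether the factor $1/\varepsilon$ in Corollary \ref{cor:eps}(b) can be replaced by a power of $\log(n/\varepsilon)$, and what the optimal dependence on $\bar\alpha$ is.

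\appendix
\section{Proof of Lemma \ref{lem:digits}}\label{app}

For $0\le k\le K$, a \emph{$k$-path} is a sequence of $2^k$ integers with steps in $\{0,\dots,w-1\}$ and first entry in $[0,W-2^kw]$. All its entries lie in $[0,W)$, and the $K$-paths are the paths of the lemma. A $(k+1)$-path $\mathbf p$ consists of two $k$-paths $\mathbf p'$ and $\mathbf p''$ joined by a middle step $\rho$.

Put $L=bB=10BW$, $H_0(\mathbf p)=-\xi p_0$ and $\Phi_0=0$, and define
\begin{align*}
H_{k+1}(\mathbf p)&=BH_k(\mathbf p')+\rho\last(\mathbf p'),\\
\Phi_{k+1}(\mathbf p)&=L\Phi_k(\mathbf p')+L\Phi_k(\mathbf p'')+B\bigl(H_k(\mathbf p'')-H_k(\mathbf p')\bigr)+\rho^2/2.
\end{align*}

\emph{Form of the cost.} The function $H_k$ equals $-B^k\xi p_0$ plus terms that do not involve $\xi$ and depend on two consecutive entries each. Since $L^{K-k}B^k=B^Kb^{K-k}$, unfolding the recursion gives
\[
\Phi_K(\mathbf p)=\sum_{\ell\ge1}\omega_\ell(p_{\ell-1},p_\ell)-B^K\xi\sum_{k=1}^Kb^{K-k}\sum_{0\le j<2^{K-k}}\bigl(p_{j2^k+2^{k-1}}-p_{j2^k}\bigr),
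\]
with costs $\omega_\ell$ that do not depend on $\xi$. Set
\[
\beta_\ell(p)=\sum_{k=1}^Kb^{K-k}v_{k\ell}(p),\qquad
v_{k\ell}(p)=\begin{cases}p,&\ell\equiv2^{k-1}\pmod{2^k},\\W-p,&\ell\equiv0\pmod{2^k},\\0,&\text{otherwise.}\end{cases}
\]
Then $0\le\beta_\ell(p)<b^K$, because $0\le v_{k\ell}\le W<b$. Moreover $\Phi_K$ differs from \eqref{eq:cost} by a term that is the same for all paths.

\emph{The minimizer.} Fix a test point and put $\xi_k=\sum_{j>k}d_jB^{k-j}$. Then
\[
\xi_0=\xi,\qquad0\le\xi_k<1/4,\qquad B\xi_k=d_{k+1}+\xi_{k+1}.
\]
Define step sequences recursively: $\mathbf s_0$ is empty, and $\mathbf s_{k+1}=(\mathbf s_k,d_{k+1},\mathbf s_k)$. Their sums satisfy $\sigma_{k+1}=2\sigma_k+d_{k+1}$.

We claim that there are numbers $\phi_k$ and $\chi_k$ such that every $k$-path $\mathbf p$, whatever its first entry, has the following properties, where $\Delta=\Phi_k(\mathbf p)-\phi_k$.
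\begin{itemize}
\item[(i)] If the step sequence of $\mathbf p$ is $\mathbf s_k$, then $\Delta=0$.
\item[(ii)] The $\ell^1$ distance from the step sequence of $\mathbf p$ to $\mathbf s_k$ is at most $4\Delta$.
\item[(iii)] $|H_k(\mathbf p)-\chi_k+\xi_kp_0|\le4W\Delta$.
\end{itemize}
For $k=K$, properties (i) and (ii) prove the lemma, since $\sigma_K\equiv d_K\pmod2$.

For $k=0$, take $\phi_0=\chi_0=0$. Assume the claim for $k$, and let $\mathbf p$ be a $(k+1)$-path. Write $d=d_{k+1}$, and let $\Delta',\Delta''\ge0$ be the values of $\Delta$ for its two halves. By (ii),
\[
\last(\mathbf p')=p_0+\sigma_k+\delta,\qquad|\delta|\le4\Delta',
\]
so $\mathbf p''$ starts at $p_0+\sigma_k+\delta+\rho$. Applying (iii) to both halves gives
\[
B\bigl(H_k(\mathbf p'')-H_k(\mathbf p')\bigr)=-B\xi_k(\sigma_k+\rho)+e,
\]
where
\[
|e|\le B\Delta'+4BW(\Delta'+\Delta'')\le\tfrac L2(\Delta'+\Delta'').
\]
Since $\rho-d$ is an integer,
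\[
\bigl(\tfrac12\rho^2-B\xi_k\rho\bigr)-\bigl(\tfrac12d^2-B\xi_kd\bigr)=\tfrac12(\rho-d)^2-\xi_{k+1}(\rho-d)\ge\tfrac14|\rho-d|.
\]
Put $\phi_{k+1}=2L\phi_k-B\xi_k(\sigma_k+d)+d^2/2$. Then
\begin{equation}\label{eq:gap}
\Delta\ge\tfrac L2(\Delta'+\Delta'')+\tfrac14|\rho-d|,
\end{equation}
and $\Delta=0$ when $\Delta'=\Delta''=0$ and $\rho=d$. This proves (i) and (ii).

Finally, $\rho\last(\mathbf p')=d(p_0+\sigma_k)+d\delta+(\rho-d)\last(\mathbf p')$. With $\chi_{k+1}=B\chi_k+d\sigma_k$ we obtain
\[
|H_{k+1}(\mathbf p)-\chi_{k+1}+\xi_{k+1}p_0|\le4BW\Delta'+4w\Delta'+W|\rho-d|\le4W\Delta,
\]
by \eqref{eq:gap} and $B+1\le L/2$. This proves (iii) and completes the induction. \qed

\end{document}
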